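# Probabilistic Reachability of Nonexpansive Systems under $k$-wise Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how much independence is needed to keep a stochastic trajectory close to its noise-free counterpart. Consider a discrete-time system in $\mathbb R^n$ with Lipschitz constant at most one. Under independent sub-Gaussian noise, Liu, Jafarpour and Chen showed that the deviation after $T$ steps obeys the same bound of order $\sqrt{nT}$ as for linear systems. We assume only that any $k$ of the noise vectors are independent. For every fixed $k\ge2$ and $\varepsilon>0$ and all large $T$, we construct a time-varying system, of dimension polylogarithmic in $T$, whose deviation under suitable $k$-wise independent standard Gaussian noise exceeds $T^{k/(2k-1)-\varepsilon}$ with probability close to one. When $k$ is a power of two, we prove the upper bound $\mathcal O(n^{3/2}T^{k/(2k-1)+\varepsilon})$ at every fixed probability level. The exponents $2/3,\,4/7,\,8/15,\dots$ are therefore optimal among bounds that are polynomial in the dimension. For these $k$ we also find the optimal power of the failure probability $\delta$ when $\delta\ge T^{-k/(2k-2)}$.

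## 1 Introduction

A probabilistic reachable set contains the state of a stochastic system with a prescribed probability. One way to compute it is to enlarge the reachable set of the noise-free system by a bound on the *stochastic deviation*, the distance between noisy and noise-free trajectories. This is useful because noise cancels over time. For a nonexpansive system, the deviation grows like $\sqrt T$, while the worst-case analysis gives $T$.

Mean-square bounds of this kind come from contraction theory [5,6]. Liu, Jafarpour and Chen [1] asked whether nonlinear systems need a larger high-probability bound than linear ones, and showed that they do not. Related results cover continuous time [2], whole trajectories [3] and time-varying contraction conditions [4]. These arguments need each disturbance to be centered given the entire past. A check of finitely many orders of correlation cannot establish that property. For linear systems it is unnecessary, since information on correlations already yields probabilistic reachable sets [7].

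The standard intermediate hypothesis is $k$-wise independence, which has been studied for random walks [8,9]. The closest result we know is due to Narayanan [9]. The expected maximal displacement of a walk with pairwise independent $\pm1$ steps can have the Rademacher–Menshov order $\sqrt T\log T$, and 4-wise independence restores the order $\sqrt T$. After time reversal, maxima of partial sums are states of the nonexpansive system $X_{t+1}=\max(X_t,0)+w_t$. For this system the loss is at most logarithmic, and it disappears at $k=4$.

In this paper, we show that general nonexpansive systems of polylogarithmic dimension can lose a power of $T$ for every fixed $k$. We construct such a system with deviation $T^{k/(2k-1)-\varepsilon}$ (Theorem 2). When $k$ is a power of two, we prove that no system is worse, up to $T^{\mathcal O(\varepsilon)}$ and a polynomial in the dimension (Theorem 1). The formula $k/(2k-1)$ runs from the worst-case exponent at $k=1$ to the exponent of [1] as $k\to\infty$. Our examples are time-varying and depend on the horizon. They do not contradict [1], whose proof uses full independence.

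Section 2 formulates the problem. Section 3 proves the upper bound and Section 4 constructs the example. Section 5 applies both to reachable sets, and Section 6 concludes. The lemmas are proved in the appendix.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\oplus$ for the Minkowski sum, and $\mathcal B^n(r,0)$ for the centered ball of radius $r$. For a time interval $I$, the vector $w_I$ stacks $(w_t)_{t\in I}$. Constants $C$ depend only on $k$ unless stated otherwise.

## 2 Problem Statement and Preliminaries

Consider the stochastic system and its associated deterministic system
$$X_{t+1}=f(X_t,u_t,t)+w_t,\qquad x_{t+1}=f(x_t,u_t,t),\qquad 0\le t<T, \tag{1}$$
in $\mathbb R^n$, with the same deterministic initial state and inputs.

**Assumption 1.** $\|f(x,u,t)-f(y,u,t)\|\le\|x-y\|$ for all $x,y,u,t$.

**Assumption 2.** Any $k$ of the vectors $w_t$ are independent. Each is centered and satisfies $\mathbb E e^{\langle\ell,w_t\rangle}\le e^{\|\ell\|^2/2}$ for all $\ell\in\mathbb R^n$.

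A variance proxy $\sigma^2$ multiplies all radii below by $\sigma$.

### 2.1 Probabilistic Reachable Set

Let $\mathcal R_T$ be the set of states $x_T$ reachable from given sets of initial states and inputs. As in [1], a set is a *$\delta$-probabilistic reachable set* ($\delta$-PRS) if it contains $X_T$ with probability at least $1-\delta$, for each admissible initial state and input sequence.

**Problem 1.** Find the infimum $r^*_k(n,T,\delta)$ of the radii $r$ such that $\mathcal R_T\oplus\mathcal B^n(r,0)$ is a $\delta$-PRS for every system satisfying Assumptions 1 and 2.

### 2.2 Elementary Bounds and Limitations

By sub-Gaussian norm concentration [1, Lemma 3.1] and a union bound, with probability at least $1-\delta/2$,
$$\max_{t<T}\|w_t\|^2\le a:=C\big(n+\log(2T/\delta)\big), \tag{2}$$
where we take $C\ge1$. This gives the worst-case radius $T\sqrt a$ without any independence.

If $f$ is linear and $k$ is even, then $\|X_T-x_T\|^k$ is a polynomial of degree $k$ in the noise. Its expectation is the same as for independent noise, so Markov's inequality gives the radius $C\sqrt{nT}\,\delta^{-1/k}$. For nonlinear $f$ this argument fails, because the state can be correlated with future noise. The next section bounds that correlation.

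## 3 Probabilistic Bound on Stochastic Deviation

In this section $k$ is even, $k_0$ is its largest odd divisor, and
$$\gamma(k)=2k-2k_0+1,\qquad \Lambda(\delta)=\max\big\{(T/\delta^2)^{1/\gamma(k)},\ \delta^{-2/k}\big\}.$$
For powers of two, $\gamma(k)=2k-1$.

### 3.1 Dissipation Kernel

Let $v_t=X_t-x_t$ and $\beta_t=f(X_t,u_t,t)-f(x_t,u_t,t)$, so that $v_0=0$ and $v_{t+1}=\beta_t+w_t$. We regard these as functions of $w\in\mathbb R^{nT}$. A prime denotes evaluation at a second sequence $w'$. A bar denotes the even part, $\bar F(w)=(F(w)+F(-w))/2$. Put
$$e_t=\|v_t\|^2-\|\beta_t\|^2\ge0,\qquad \Delta_t=\langle\beta_t,\beta_t'\rangle-\langle v_t,v_t'\rangle,$$
$$Z=\sum_{t<T}\big(2\langle\beta_t,w_t\rangle+\|w_t\|^2\big)=\|v_T\|^2+\sum_{t<T}e_t. \tag{3}$$

**Definition 3.1.** The *dissipation kernel* $V_I(w,w')$ of an interval $I$ is the average of $\sum_{t\in I}(\Delta_t+e_t+e_t')$ over the four pairs $(\pm w,\pm w')$.

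**Lemma 3.1.** Under Assumption 1:

1. $|\Delta_t|\le\Delta_t+e_t+e_t'$. In particular, $V_I\ge0$.
2. $V_I$ is symmetric and is a sum of $2n+2$ products $F(w)G(w')$.
3. $V_{[0,T)}\le\bar Z+\bar Z'$.

Since $\|v_T\|^2\le2\bar Z$, it suffices to bound the even function $\bar Z$. We may therefore multiply the whole sequence $w$ by an independent fair sign, and we do so for the rest of the section. We take $w'$ to be an independent copy.

Even polynomials of degree at most $k$ still have the same expectations as under the product of the original marginals. Suppose $k/d$ is an even integer. Let $\psi_j$ be centered polynomials of degree at most $d$ in disjoint sets of times, either all even or all linear. The Marcinkiewicz–Zygmund inequality for independent variables then gives
$$\Big\|\sum_j\psi_j\Big\|_{k/d}\le C\Big(\sum_j\|\psi_j\|_{k/d}^2\Big)^{1/2}. \tag{4}$$
In particular, $\|\langle\ell,w\rangle\|_k\le C\|\ell\|$ for all $\ell\in\mathbb R^{nT}$.

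### 3.2 Polynomial Tests

Fix a symmetric event $B_0=-B_0$ of probability $\pi>0$ on which (2) holds and $\rho/2<\bar Z\le\rho$. Write
$$\mathbb E_B F=\mathbb E[1_B(w)1_B(w')F],\qquad q(I)=\mathbb E_{B_0}V_I.$$
By Lemma 3.1, the sum of $q(I)$ over disjoint intervals is at most $2\rho\pi^2$.

**Definition 3.2.** For $d\in\{2k_0,4k_0,8k_0,\dots,k\}$, let $\mathcal P_d(I)$ be the set of even polynomials $\Psi$ of degree at most $d$ in $w_I$ with $\Psi\ge1$ almost surely and $\|\Psi\|_{k/d}\le2$. For symmetric $B\subseteq B_0$, define
$$W_d(I,B)=\max_{\Psi\in\mathcal P_d(I)}\mathbb E_B\big[V_I(\Psi\Psi')^{1/d}\big].$$

The maximum exists because $\mathcal P_d(I)$ is compact in a finite-dimensional subspace of $L^{k/d}$. For disjoint intervals $I_1,\dots,I_G$ with maximizers $\Psi_j$, Hölder's inequality gives
$$\sum_jW_d(I_j,B_0)\le2\rho\,\mathbb E_{B_0}\max_j(\Psi_j\Psi_j')^{1/d}\le4\rho\,\pi^{2-2/k}G^{1/k}. \tag{5}$$

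The next lemma shows that these tests control the correlation between state and noise, apart from a term of low rank.

**Lemma 3.2 (Correlation).** For symmetric $B\subseteq B_0$, let $M(I,B)=\mathbb E[1_Bw_I\beta_I^\top]$. There is a matrix $\tilde M(I,B)$, equal to $M(I,B)$ when $I$ starts at time $0$, such that $\operatorname{rank}(\tilde M-M)\le n$ and
$$\|\tilde M(I,B)\|\le C\sqrt{|I|\min\{W_{2k_0}(I,B),\ a|I|q(I)\}}+C\pi^{1-2/k}|I|.$$

To improve on (5), we replace many tests by one test of twice the degree.

**Lemma 3.3 (Degree Doubling).** Let $d\le k/2$ and let $\Phi$ attain $W_{2d}(I,B)$. Suppose that $z\le\Phi<2z$ on a symmetric event $A\subseteq B$. Then, for disjoint intervals $I_1,\dots,I_G\subseteq I$,
$$\sum_jW_d(I_j,A)\le CG^{1/d}q(I)+Cn^{1/d}W_{2d}(I,B).$$

The proof uses the optimality of $\Phi$, in the manner of Lewis's change of density [10].

### 3.3 Theoretical Analysis

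**Theorem 1.** Let Assumptions 1 and 2 hold with $k$ even. For every $\varepsilon>0$ there is a constant $C_{k,\varepsilon}$ such that, for all $T\ge2$ and $\delta\in(0,1)$,
$$\|X_T-x_T\|\le C_{k,\varepsilon}\,n\sqrt{n+\log(1/\delta)}\;T^{\varepsilon}\sqrt{T\Lambda(\delta)}$$
with probability at least $1-\delta$. If $k$ is a power of two, then
$$\sqrt{T\Lambda(\delta)}=\max\big\{T^{\frac k{2k-1}}\delta^{-\frac1{2k-1}},\ T^{\frac12}\delta^{-\frac1k}\big\}.$$

**Proof.** Let $J=\lceil3/\varepsilon\rceil$ and $b=\lceil T^{1/J}\rceil$. By appending identity maps with zero noise, we may assume $T=b^J$. This enlarges the horizon by a factor of at most $2^J$. In this proof, $\lesssim$ hides constants and powers of $\log T$ that depend only on $k$ and $J$.

We will show that every event $B_0$ as in Section 3.2 satisfies
$$\rho\lesssim n^2b^3aT\Lambda,\qquad \Lambda:=\Lambda(\pi). \tag{6}$$
If $\pi<T^{-k/2}$, this follows from $\Lambda\ge T$ and the bound $\bar Z\le aT^2$ on $B_0$. Assume therefore that $\pi\ge T^{-k/2}$.

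*Step 1: splitting intervals and events.* We build a tree of depth $J$ with root $([0,T),B_0)$. At a node $(I,B)$ with $|I|>1$, choose a maximizer $\Phi_d$ of $W_d(I,B)$ for each $d$. Let $i_0=\lceil2k\log_2T\rceil$. Partition $B$ by the common refinement, over all $d$, of the level sets
$$\{2^i\le\Phi_d<2^{i+1}\}\quad(0\le i<i_0),\qquad\{\Phi_d\ge2^{i_0}\}.$$
This gives at most $N=(i_0+1)^k\lesssim1$ symmetric pieces. The children are the pairs $(H,A)$, where $H$ is one of the $b$ equal subintervals of $I$ and $A$ is a piece. Each interval occurs in at most $N^J\lesssim1$ nodes.

The diagonal block $M(I,B)_{HH}$ equals $\sum_AM(H,A)$. Hence $\tilde M(I,B)_{HH}-\sum_A\tilde M(H,A)$ has rank at most $n(N+1)$. A trace is at most the rank times the operator norm, and the matrices at the leaves have size $n$. Telescoping the traces over the tree gives
$$\mathbb E\Big[1_{B_0}\sum_{t<T}\langle\beta_t,w_t\rangle\Big]=\operatorname{tr}\tilde M([0,T),B_0)\lesssim nb\sum_{(I,B)}\|\tilde M(I,B)\|. \tag{7}$$

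*Step 2: bounding the tests.* Let $\Sigma_d(s)$ be the sum of $W_d$ over the nodes of depth $s$. Since $W_d$ increases with the event, (5) and Lemma 3.3 give
$$\Sigma_d(s)\lesssim\rho\pi^{2-2/k}b^{s/k}, \tag{8}$$
$$\Sigma_d(s)\lesssim\rho\pi^2b^{(s-s_0)/d}+n^{1/d}\Sigma_{2d}(s_0)\qquad(d<k,\ 0\le s_0<s). \tag{9}$$
For (9), we must also treat pieces $A\subseteq\{\Phi_{2d}\ge2^{i_0}\}$, which the lemma does not cover. These have $\mathbb P(A)\le2T^{-2k}$. Cauchy–Schwarz gives $W_d(H,A)\le8\rho T^{-2k}$ for every interval $H$. Their total contribution is thus $\lesssim\rho T^{1-2k}\le\rho\pi^2$.

We claim that
$$b^s\le\pi^2\Lambda^{2k-d}\quad\Longrightarrow\quad\Sigma_d(s)\lesssim n^{2/d}b\rho\pi^2\Lambda. \tag{10}$$
Note that $\pi^2\Lambda^k\ge1$. If $d=k$ or $s=0$, the claim follows from (8). Otherwise let $s_0$ be the largest integer in $[0,s)$ with $b^{s_0}\le\pi^2\Lambda^{2k-2d}$. It exists because $2k-2d\ge k$, and it satisfies $b^{s-s_0}\le b\Lambda^d$. Now (9) and the claim for $2d$ give the claim for $d$. This proves (10) by downward induction.

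*Step 3: summation.* Intervals of depth $s$ have length $T/b^s$. If this length is at least $\Lambda$, then (10) applies with $d=2k_0$, because $T\le\pi^2\Lambda^{\gamma(k)}$. For shorter intervals we use the term $a|I|q(I)$ in Lemma 3.2. Since $n\le a$, in both cases the minimum in that lemma sums to $\lesssim ab\rho\pi^2\Lambda$ over the nodes of depth $s$.

Combining (3), (7), Lemma 3.2 and Cauchy–Schwarz yields
$$\pi\rho/2\le\mathbb E[1_{B_0}Z]\lesssim\pi aT+nb\pi\big(\sqrt{ab\rho T\Lambda}+T\Lambda\big).$$
This proves (6).

Write (6) as $\rho\le\Gamma\Lambda(\pi)$ and set $\rho_0=\Gamma\Lambda(\delta/2)$. For $i\ge1$, let $\pi_i$ be the probability that (2) holds and $2^{i-1}\rho_0<\bar Z\le2^i\rho_0$. If $\pi_i>0$, then
$$\Lambda(\pi_i)\ge2^i\Lambda(\delta/2)\ge\Lambda(2^{-i}\delta/2),$$
so $\pi_i\le2^{-i}\delta/2$. Adding the failure probability of (2) gives $\mathbb P(\bar Z>\rho_0)\le\delta$. Since $b^3\le T^\varepsilon$ and $\|v_T\|^2\le2\bar Z$, the theorem follows. ∎

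**Remark 3.1.** The proof uses independence only through mixed moments of degree at most $k$. For $k=2$ it applies to all uncorrelated sub-Gaussian noise.

## 4 Tightness of the Bound

We first define a family of sparse signals. We then build one system that accumulates each signal regardless of its signs. Finally, we hide a random signal from the family in $k$-wise independent noise.

### 4.1 A Family of Sparse Signals

Let $k\ge2$ be any integer, let $h\ge3$, and let $Q\ge128$ be a power of two. Put $K=k(h+1)$ and $D=(2h+3)K+1$, and assume $D\le\sqrt Q$. Consider the tree of height $h$ in which each internal node has $Q^2$ children, indexed by $(x,y)\in\mathbb F_Q^2$. Number its leaves $1,\dots,Q^{2h}$ in depth-first order.

**Lemma 4.1.** Let $\Omega=\mathbb F_Q^D$. There are symbols $s_{\nu,x}(\omega)\in\mathbb F_Q$, indexed by nodes $\nu$ and $x\in\mathbb F_Q$, such that:

1. For each $\nu$ and distinct $\omega,\omega'\in\Omega$, fewer than $D$ values of $x$ satisfy $s_{\nu,x}(\omega)=s_{\nu,x}(\omega')$.
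2. For uniform $\omega\in\Omega$, any $K$ symbols are independent and uniform.

The first property comes from graphs of low-degree polynomials, as in the designs of Nisan and Wigderson [11].

We say that $\omega$ *selects* the child $(x,y)$ of $\nu$ if $s_{\nu,x}(\omega)=y$. A node is *active* if it is reached from the root through selected children. For a leaf $j$, let $\chi_j(\omega)\in\{\pm1\}$ be a fixed balanced function of $s_{j,0}(\omega)$. The signal of $\omega$ is
$$\phi_j(\omega)=\chi_j(\omega)\,1\{j\text{ is active}\}.$$
It has exactly $Q^h$ nonzero entries.

### 4.2 A System That Accumulates Every Signal

**Proposition 1.** Let $n=Q^{13}$ and let $\mathbf e_1$ be the first coordinate vector. There are nonexpansive maps $F_j:\mathbb R^n\to\mathbb R^n$ fixing the origin such that, for every $\omega\in\Omega$, the recursion
$$y_0=0,\qquad y_j=F_j(y_{j-1})+\phi_j(\omega)\mathbf e_1$$
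satisfies $\|y_{Q^{2h}}\|\ge Q^h/(6\sqrt{QD^h})$.

**Proof.** A *configuration* is a family of vectors indexed by $\Omega$. We use two operations on configurations.

- A *fold* preserves each norm and does not decrease any inner product.
- A *kick* adds to each vector a multiple, depending on $\omega$, of a fixed coordinate vector.

Kirszbraun's theorem [12] states that a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Every fold is therefore realized by a nonexpansive map fixing the origin.

The operations can be restricted to a subset $A\subseteq\Omega$. If a sequence of them takes $y$ to $\tilde y$, then multiplying its configurations and kicks by $1_A$ takes $(z,1_Ay)$ to $(z,1_A\tilde y)$, for any configuration $z$ in other coordinates.

Put $\mu=Q^{-5}$. Choose unit vectors $\theta_\omega\in\mathbb R^{Q^{12}}$ with $|\langle\theta_\omega,\theta_{\omega'}\rangle|\le\mu$ for $\omega\ne\omega'$. Normalized random sign vectors work, by Hoeffding's inequality and $|\Omega|^2e^{-Q^2/2}<1$. For $0\le i\le h$, define
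$$c_i=7D^i,\qquad E_i=Qc_i,\qquad g_i=4E_hQ^{i-h},\qquad \eta=\sqrt{1+g_0}-1.$$
Then $g_i\le4E_i$ and $g_0\le28/\sqrt Q\le3$, so $\eta\le\min\{1,g_0/2\}$.

*Claim.* For each node of height $i$, some sequence of folds and kicks achieves
$$\sqrt{E_i}\,\theta_\omega\ \longmapsto\ \big(\sqrt{E_i+g_i-c_i}\,\theta_\omega,\ \sqrt{c_i}\big) \tag{11}$$
in at most $(i+1)(Q^{12}+Q^2+2)$ coordinates. Its kicks are, in order, $\eta$ times the entries of the signal defined with that node as the root.

In (11), $g_i$ is the energy gained, and $c_i$ is the energy moved into a coordinate common to all $\omega$. Each level multiplies the gain by $Q$ and this cost by only $D$.

*Leaves.* Fold to $(\sqrt{E_0-3}\,\theta_\omega,\sqrt2,\chi_j(\omega))$. Inner products between distinct indices increase by at least $1-3\mu$. Kick the last coordinate by $\eta\chi_j(\omega)$, which adds $g_0$ to each squared norm. Then fold to the right side of (11). Inner products between distinct indices increase by at least $7-2-4-4\mu\ge0$.

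*Internal nodes.* Consider a node of height $i+1$. Let $A_1,\dots,A_{Q^2}$ be the sets of $\omega$ that select its successive children. Each $\omega$ lies in exactly $Q$ of these sets, and two distinct indices share at most $D-1$ of them. Put $\tau=10\mu E_{i+1}$, so that $(2Q^2+1)\tau\le c_i$. After $j$ children, the configuration will be
$$Y^j=\Big(\sqrt{r_j}\,\theta_\omega,\ \sqrt{2j\tau},\ (\sqrt{c_i}\,1_{A_l})_{l\le j}\Big),\qquad r_j=E_{i+1}+(g_i-c_i)\sum_{l\le j}1_{A_l}-2j\tau.$$
To pass from $Y^{j-1}$ to $Y^j$, first fold to
$$\Big(\sqrt{r_{j-1}-\tau-E_i1_{A_j}}\,\theta_\omega,\ \sqrt{(2j-1)\tau},\ (\sqrt{c_i}\,1_{A_l})_{l<j},\ 1_{A_j}\sqrt{E_i}\,\theta_\omega\Big).$$
Run the sequence for child $j$ on the last block, restricted to $A_j$. Keep its output coordinate $\sqrt{c_i}\,1_{A_j}$, and fold to $Y^j$. The working coordinates of the child can then be reused.

We check that these two steps are folds. The radicands multiplying the first $\theta_\omega$ are at least $c_i(QD-2Q-1)\ge0$, and both steps preserve norms. All squared norms are at most $E_{i+1}+g_{i+1}\le5E_{i+1}$. By Cauchy–Schwarz, the blocks proportional to $\theta_\omega$ together contribute at most $\tau/2$, in absolute value, to an inner product between distinct indices. Their contribution thus falls by at most $\tau$ in each step, while that of the common coordinate rises by $\tau$.

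The last configuration $Y^{Q^2}$ has squared norms $E_{i+1}+g_{i+1}$. Its inner products between distinct indices are at most
$$\tau/2+2Q^2\tau+(D-1)c_i\le c_{i+1}-\tau/2.$$
It therefore folds to the right side of (11) at height $i+1$. This proves the claim.

At the root, at most $Q^{13}$ coordinates are used, and every norm grows from $\sqrt{E_h}$ to $\sqrt{5E_h}$. Permuting coordinates is a fold, so all kicks can be taken along $\mathbf e_1$. Compose consecutive folds and omit those after the last kick.

Now start the same maps and kicks from $0$ instead of $\sqrt{E_h}\,\theta_\omega$. By nonexpansiveness the final state moves by at most $\sqrt{E_h}$, so its norm is still at least $\sqrt{E_h}$. Rescaling space by $1/\eta$ gives the required kicks and a final norm of at least
$$\frac{2\sqrt{E_h}}{g_0}=\frac{Q^h}{2\sqrt{7QD^h}}.\qquad∎$$

### 4.3 Hiding the Signal in the Noise

Let $1=d_0<d_1<\dots<d_r=k$ satisfy $d_{i-1}=\lfloor d_i/2\rfloor$. Then $\sum_{1\le i<r}d_i\le k-2$. Given positive integers with $h_1+\dots+h_r=h$ and $\delta\in(0,1]$, put
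$$p_i=Q^{-h_i}\quad(i<r),\qquad p_r=\delta Q^{-h_r}.$$
Assign a block of $m$ consecutive times to each leaf.

**Proposition 2.** Suppose that, for some $\lambda$,
$$10^rk^hm\le\lambda,\qquad 2\cdot3^k\sqrt k\,p_i\lambda^{d_i/2}\le1\quad(1\le i\le r). \tag{12}$$
Then there are $k$-wise independent fair signs $(\xi_t)_{t<mQ^{2h}}$, defined jointly with a uniform $\omega\in\Omega$ and an event $\mathcal E$ of probability $\delta$ independent of $\omega$, such that, conditionally on $\omega$ and $\mathcal E$:

1. On the block of an active leaf $j$, all signs equal $\phi_j(\omega)$.
2. Every other block has density at most $2$ with respect to uniform signs, and negating that block preserves the joint law.

**Proof.** We first suppose that all symbols are independent and uniform. The *window* of a node is the union of the blocks below it. A window of stage $i$ belongs to a node of height $h_1+\dots+h_i$. For a law $\mathcal A$ on signs, write $\hat{\mathcal A}(S)=\mathbb E_{\mathcal A}\xi^S$, where $\xi^S=\prod_{t\in S}\xi_t$.

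We construct laws $\mathcal A_i$ on windows of stage $i$. Each is invariant under negation of any block and has $\hat{\mathcal A}_i(S)=0$ for $1\le|S|\le d_i$. For $i<r$ it also satisfies
$$\sum_{|S|=j}\hat{\mathcal A}_i(S)^2\le\lambda_i^j\quad(1\le j\le k),\qquad\lambda_i=10^ik^{h_1+\dots+h_i}m\le\lambda. \tag{13}$$
Let $\mathcal A_0$ repeat the fair sign of the leaf $m$ times. It has all these properties.

*The correcting law.* We use duality and hypercontractivity, as in [13]. Given $\mathcal A_{i-1}$, put
$$P_i=-\frac{p_i}{1-p_i}\sum_{1\le|S|\le d_i}\hat{\mathcal A}_{i-1}(S)\,\xi^S.$$
For polynomials $P$ of degree at most $k$ in uniform signs, Bonami's inequality $\|P\|_4\le3^{k/2}\|P\|_2$ [14] and Hölder's inequality give $\|P\|_2\le3^k\|P\|_1$. By (12) and (13), the functional $P\mapsto\mathbb E[PP_i]$ on these polynomials has norm at most one with respect to $L^1$.

The Hahn–Banach theorem gives a function $H$ with $|H|\le1$ whose Fourier coefficients agree with those of $P_i$ through degree $k$. Averaging over negations of blocks preserves these properties. Let $\mathcal I_{i-1}$ be the resulting invariant law, with density $1+H\le2$.

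*The next stage.* Treat a node of stage $i$ as the root. Fill its active subwindows of stage $i-1$ by the construction for $\mathcal A_{i-1}$, and the others by independent samples from $\mathcal I_{i-1}$. When $i=r$ and $\mathcal E$ fails, treat all subwindows as inactive. This defines $\mathcal A_i$. Each subwindow is active with probability $p_i$, and the subwindows are independent given the activity pattern.

Let $1\le|S|\le d_i$. If $S$ lies in one subwindow, its coefficient is
$$p_i\hat{\mathcal A}_{i-1}(S)+(1-p_i)\hat{\mathcal I}_{i-1}(S)=0.$$
Otherwise, $S$ meets some subwindow in between $1$ and $d_{i-1}$ times. Both laws have coefficient zero on that intersection, so again $\hat{\mathcal A}_i(S)=0$.

*Proof of (13).* Let $i<r$. Let $\alpha_c,\alpha_c'$ be the activity indicators of subwindow $c$ in two independent copies. On a nonempty set of size at most $k$, the conditional coefficient of subwindow $c$ is at most $\alpha_c+2p_i$ times that of $\mathcal A_{i-1}$, in absolute value. There are $p_i^{-2}$ subwindows, of which exactly $p_i^{-1}$ are active. Thus
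$$U:=\sum_c(\alpha_c+2p_i)(\alpha_c'+2p_i)=\sum_c\alpha_c\alpha_c'+8.$$
The last sum is generation $h_i$ of a branching process with offspring law $\mathrm{Bin}(Q,1/Q)$. The offspring variable has $L^k$ norm at most $k$. Minkowski's inequality, applied in each generation, gives $\|1+U\|_k\le10k^{h_i}$. Grouping the sets $S$ by the number $l$ of subwindows they meet, we obtain
$$\sum_{|S|=j}\hat{\mathcal A}_i(S)^2\le\lambda_{i-1}^j\,\mathbb E\sum_{l=1}^j\binom{j-1}{l-1}U^l\le\lambda_{i-1}^j\,\mathbb E(1+U)^j\le\lambda_i^j.$$

*Limited independence of the symbols.* Now run the same procedure, with the same correcting laws, using the symbols of Lemma 4.1. Let $|S|\le k$. Given all symbols and $1_{\mathcal E}$, the expectation of $\xi^S$ depends on the symbols only through those on the paths to the leaves meeting $S$ and the signs of those leaves. These are at most $K$ symbols, so $\mathbb E\xi^S$ is unchanged. Hence the signs are fair and $k$-wise independent.

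Given $\omega$ and $\mathcal E$, each inactive block lies in a window sampled independently from some $\mathcal I_i$. Properties 1 and 2 follow. ∎

### 4.4 The Lower Bound

**Theorem 2.** Fix $k\ge2$ and $0<\varepsilon\le1/(4k)$. Let $T$ be sufficiently large in terms of $k$ and $\varepsilon$, and let $T^{-k/(2k-2)}\le\delta\le1$. There exist

- a dimension $n\le(\log T)^{27/\varepsilon}$,
- a time-varying system (1) without input that satisfies Assumption 1 and has $x_t\equiv0$, and
- $k$-wise independent vectors $w_t\sim N(0,I_n)$,

such that
$$\mathbb P\Big(\|X_T\|\ge T^{\frac k{2k-1}-\varepsilon}\,\delta^{-\frac1{2k-1}}\Big)\ge(1-\varepsilon)\delta.$$

**Proof.** Put $\lambda=(T/\delta^2)^{1/(2k-1)}$ and $m=\lfloor\lambda T^{-\varepsilon}\rfloor$. The range of $\delta$ gives $\delta\lambda^{k/2}\ge1$ and $T^{1/(2k-1)}\le\lambda\le T$. Let $Q$ be the least power of two that is at least $(\log T)^{2/\varepsilon}$. Let $h$ be the largest integer with $mQ^{2h}\le T$. Then
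$$Q^h\ge T^{\varepsilon/2}\delta\lambda^{k-1}/Q.$$
For $i<r$, let $h_i$ be the least integer satisfying the second condition in (12), and let $h_r=h-\sum_{i<r}h_i$. Since $\sum_{1\le i<r}d_i\le k-2$,
$$Q^{h_r}\ge T^{\varepsilon/2-o(1)}\,\delta\lambda^{k/2},$$
uniformly in $\delta$. Thus $h_r\ge3$, and the second condition in (12) also holds for $i=r$. The first condition holds because $k^h=T^{o(1)}$. Finally, $D\le(\log T)^3\le Q^{3\varepsilon/2}\le\sqrt Q$. Both propositions therefore apply, with $n=Q^{13}\le(\log T)^{27/\varepsilon}$.

Take independent vectors $G_t\sim N(0,I_n)$, independent of the construction in Proposition 2. Set
$$w_t=(\xi_t|G_{t,1}|,G_{t,2},\dots,G_{t,n})\quad\text{for }t<mQ^{2h},$$
and $w_t=G_t$ afterwards. These are $k$-wise independent standard Gaussian vectors. Let $s=m\,\mathbb E|G_{0,1}|$. At the first time of block $j$, let $f(x,t)=sF_j(x/s)$. At all other times, let $f(x,t)=x$.

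Condition on $\omega$ and $\mathcal E$. The sum of the noise over block $j$ is $s\phi_j(\omega)\mathbf e_1+\zeta_j$. By Proposition 2, $\zeta_j$ is centered given the earlier blocks, and $\mathbb E\|\zeta_j\|^2\le2nm$. As in [1, Proposition 2], nonexpansiveness gives
$$\mathbb E\|X_{jm}-sy_j\|^2\le\mathbb E\|X_{(j-1)m}-sy_{j-1}\|^2+2nm.$$
Including the remaining times, we get $\mathbb E\|X_T-sy_{Q^{2h}}\|^2\le2nT$.

Since $mQ^h\ge\sqrt{mT}/Q$ and $D^{h/2}\le T^{3\varepsilon/8}$, Proposition 1 gives
$$\|sy_{Q^{2h}}\|\ge T^{-7\varepsilon/8-o(1)}\sqrt{T\lambda}\ge2T^{-\varepsilon}\sqrt{T\lambda}.$$
By Markov's inequality, the conditional probability of $\|X_T\|<T^{-\varepsilon}\sqrt{T\lambda}$ is at most $2nT^{2\varepsilon}/\lambda$. This tends to zero because $2\varepsilon<1/(2k-1)$. Since $\mathbb P(\mathcal E)=\delta$, the theorem follows. ∎

**Remark 4.1.** For $\delta=1$, the deviation is at least $T^{k/(2k-1)-\varepsilon}$ with probability at least $1-\varepsilon$. Under the same noise, every nonexpansive linear system has mean-square deviation at most $nT=T^{1+o(1)}$.

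## 5 Probabilistic Reachable Set

We now apply the two bounds to Problem 1.

**Theorem 3.** Fix $k\ge2$. Let $T\to\infty$, and let $n=n(T)$ satisfy $\log n/\log\log T\to\infty$ and $\log n/\log T\to0$.

1. If $k$ is a power of two, then uniformly for $T^{-k/(2k-2)}\le\delta\le1/2$,
$$r_k^*(n,T,\delta)=T^{\frac k{2k-1}+o(1)}\,\delta^{-\frac1{2k-1}}.$$
2. For every $k$ and fixed $\delta\in(0,1/2]$,
$$T^{\frac12+\frac1{4k-2}-o(1)}\le r_k^*(n,T,\delta)\le T^{\frac12+\frac1{2\gamma^*}+o(1)},$$
where $\gamma^*=\max\{\gamma(j):2\le j\le k,\ j\text{ even}\}\ge2k-6\sqrt k$.

**Proof.** The upper bounds follow from Theorem 1 and $x_T\in\mathcal R_T$, which is the separation strategy of [1]. For the lower bounds, apply Theorem 2 with $2\delta$ in place of $\delta$, and add coordinates that stay at zero to reach dimension $n$. The example has $\mathcal R_T=\{0\}$ and attains the stated distance with probability greater than $\delta$. In both directions, let $\varepsilon\to0$.

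The estimate on $\gamma^*$ is trivial for $k\le9$. Otherwise choose a power of two in $[\sqrt k,2\sqrt k)$, and let $j$ be its largest multiple not exceeding $k$. Then $j\ge k-2\sqrt k$, and the odd part of $j$ is at most $\sqrt k$. Hence $\gamma(j)\ge2k-6\sqrt k$. ∎

## 6 Conclusions

The agreement between linear and nonlinear deviation bounds found in [1] does not survive under any fixed order of independence, even with Gaussian marginals and polylogarithmic dimension. In the dimension range of Theorem 3, the optimal exponent of the horizon is $k/(2k-1)$ when $k$ is a power of two. For general $k$, the upper and lower exponents are both $\frac12+\frac{1+o(1)}{4k}$ as $k\to\infty$. We have not determined the exact exponent for every $k$ or optimized the power of $n$, and our lower bound makes no claim in fixed dimension.

## References

[1] Z. Liu, S. Jafarpour, Y. Chen. Probabilistic reachability of discrete-time nonlinear stochastic systems. arXiv:2409.09334.

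[2] S. Jafarpour, Z. Liu, Y. Chen. Probabilistic reachability analysis of stochastic control systems. arXiv:2407.12225.

[3] Z. Liu, S. Jafarpour, Y. Chen. Safety verification of nonlinear stochastic systems via probabilistic tube. arXiv:2503.03328.

[4] Z. Liu, L. Ma, H. Yu, Y. Chen. Concentration of stochastic system trajectories with time-varying contraction conditions. arXiv:2604.01403.

[5] Q.-C. Pham, N. Tabareau, J.-J. Slotine. A contraction theory approach to stochastic incremental stability. arXiv:0704.0926.

[6] J. Köhler, M. N. Zeilinger. Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise. arXiv:2407.13257.

[7] M. Fiacchini, T. Alamo. Probabilistic reachable and invariant sets for linear systems with correlated disturbance. arXiv:2004.06960.

[8] I. Benjamini, G. Kozma, D. Romik. Random walks with $k$-wise independent increments. arXiv:math/0405601.

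[9] S. Narayanan. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

[10] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63, 1978.

[11] N. Nisan, A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49, 1994.

[12] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22, 1934.

[13] R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. *APPROX/RANDOM*, 2018.

[14] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 3.1

Expanding $\|\beta_t-\beta_t'\|^2\le\|v_t-v_t'\|^2$ gives $-2\Delta_t\le e_t+e_t'$, which proves part 1.

Since $w_t$ is odd, $\bar v_{t+1}=\bar\beta_t$. For $I=[s,s_1)$, the sum defining $V_I$ therefore telescopes:
$$V_I=\langle\bar v_{s_1},\bar v_{s_1}'\rangle-\langle\bar v_s,\bar v_s'\rangle+\sum_{t\in I}\bar e_t+\sum_{t\in I}\bar e_t'.$$
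This proves part 2. Part 3 follows from this formula, (3), and $\|\bar v_T\|^2\le\overline{\|v_T\|^2}$. ∎

### A.2 Proof of Lemma 3.2

Let $s$ be the first time in $I$. Let $\Pi$ project onto the orthogonal complement of the column space of $\mathbb E[1_Bw_Iv_s^\top]$, and put $\tilde M=\Pi M$. Then $\tilde M-M$ has rank at most $n$, and it vanishes if $s=0$.

Take a unit vector $\ell$ in the range of $\Pi$ and set $S=\langle\ell,w_I\rangle$. For $t\in I$, define
$$p_t=\mathbb E[1_BSv_t],\qquad m_t=\mathbb E[1_BS\beta_t],\qquad c_t=\mathbb E[1_BSw_t].$$
Then $p_s=0$ and $p_{t+1}=m_t+c_t$. By Hölder's inequality and (4),
$$\Big(\sum_{t\in I}\|c_t\|^2\Big)^{1/2}=\sup_{\|\tilde\ell\|=1}\mathbb E\big[1_BS\langle\tilde\ell,w_I\rangle\big]\le\kappa:=C\pi^{1-2/k}.$$
The function $1_B|S|$ is even and the law of $w$ is symmetric. Hence Lemma 3.1 gives
$$\|m_t\|^2-\|p_t\|^2=\mathbb E_B[SS'\Delta_t]\le\mathbb E_B\big[|SS'|V_{\{t\}}\big].$$
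Let $m_*=\max_{t\in I}\|m_t\|$ and $W=\mathbb E_B[|SS'|V_I]$. Summing over time gives $m_*^2\le W+2\kappa\sqrt{|I|}\,m_*+\kappa^2$. Therefore
$$\|\ell^\top M\|\le\sqrt{|I|}\,m_*\le\sqrt{|I|W}+3\kappa|I|.$$

On $B_0$ we have $S^2\le a|I|$, so $W\le a|I|q(I)$. Also $1+(S/C)^{2k_0}\in\mathcal P_{2k_0}(I)$ by (4), so $W\le C^2W_{2k_0}(I,B)$. Taking the supremum over $\ell$ proves the lemma. ∎

### A.3 Proof of Lemma 3.3

Write $W=W_{2d}(I,B)$. The set $\mathcal P_{2d}(I)$ is convex. For $\tilde\Phi$ in this set, the derivative of the objective at $\Phi$ in the direction $\tilde\Phi-\Phi$ is nonpositive. The integrand is concave along the segment, so monotone convergence justifies differentiating under the expectation. By symmetry in $w,w'$, we obtain
$$\mathbb E_B\big[V_I(\Phi\Phi')^{1/(2d)}\,\tilde\Phi/\Phi\big]\le W.$$
Define a symmetric nonnegative measure $\nu$ by $\int F\,d\nu=\mathbb E_A[V_IF]$, and let $|\nu|\le q(I)$ be its mass. Since $z\le\Phi<2z$ on $A$,
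$$|\nu|\le z^{-1/d}W,\qquad\int\tilde\Phi\,d\nu\le2z^{1-1/d}W. \tag{14}$$

Let $\Psi_j$ attain $W_d(I_j,A)$. Define vectors in $\mathbb R^G$ by $\mu=(\mathbb E\Psi_j)_j$ and $\psi=(\Psi_j)_j-\mu$. Then $\|\mu\|^2\le4G$. For a unit vector $\ell$, (4) shows that $1+\langle\ell,\psi\rangle^2/C\in\mathcal P_{2d}(I)$ for a suitable $C$. By (14),
$$\int\langle\ell,\psi\rangle^2d\nu\le H:=2Cz^{1-1/d}W.$$
By Cauchy–Schwarz, every eigenvalue of the symmetric matrix $\int\psi\psi'^\top d\nu$ is at most $H$. By Lemma 3.1, its rank is at most $2n+2$. Moreover, $2\int\langle\mu,\psi\rangle\,d\nu\le\|\mu\|^2|\nu|+H$. Hence
$$\int\sum_j\Psi_j\Psi_j'\,d\nu\le8G|\nu|+(2n+3)H.$$
Since $\sum_jV_{I_j}\le V_I$, Hölder's inequality gives
$$\sum_jW_d(I_j,A)\le\int\Big(\sum_j\Psi_j\Psi_j'\Big)^{1/d}d\nu\le(8G)^{1/d}|\nu|+|\nu|^{1-1/d}\big((2n+3)H\big)^{1/d}.$$
Substituting the first bound of (14) into the last term cancels the powers of $z$ and leaves at most $Cn^{1/d}W$. ∎
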